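\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand\f{\mathsf{F}}
\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\F{\mathbb{F}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\A{\boldsymbol{A}}
\newcommand\BB{\boldsymbol{B}}
\newcommand\HH{\boldsymbol{H}}
\newcommand\M{\boldsymbol{M}}
\newcommand\Q{\boldsymbol{Q}}
\newcommand\I{\boldsymbol{I}}
\newcommand\ind{\mathbf{1}}
\newcommand\tr{\operatorname{tr}}
\newcommand\Stab{\operatorname{Stab}}

\title{A Short Proof of the Guarantee for\\ Randomized Preconditioner Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DiPaolo and Gu choose a preconditioner $\M$ for a matrix $\A$ by estimating the stability $\|\I-\M^{-1}\A\|_\f$ from $k$ Gaussian test vectors. Their main theorem says that $k\geq\frac{12}{\epsilon^2(3-2\epsilon)}\log\frac2\delta$ vectors determine the squared stability to relative error $\epsilon$, with failure probability at most $\delta$. We prove this theorem with one integration by parts. The argument treats both tails at once, and it needs no diagonalization, no moment generating function, and no estimate of a logarithm. It also replaces $\log\frac2\delta$ by $\log\frac1\delta$. This establishes the last clause of the original theorem, which is stated with $\log\frac1\delta$ and does not follow from the original proof.
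\end{abstract}

\section{Introduction}

The speed of an iterative solver for $\A\boldsymbol{x}=\boldsymbol{b}$ depends on the preconditioner $\M$, and one would like to compare candidates before running the solver. DiPaolo and Gu \cite{DG} rank candidates by a Gaussian sketch of the stability $\|\I-\M^{-1}\A\|_\f$. All of their approximation guarantees rest on one result, \cite[Thm.~2.2]{DG}, which bounds the size of the sketch independently of the dimension and with the optimal leading constant. This paper gives a simpler proof of that result.

\subsection{Contributions}

Our main contribution is a self-contained proof of \cite[Thm.~2.2]{DG}, for real and complex matrices and for the whole range of $\epsilon$ and $\delta$. Its only analytic tool is integration by parts in one variable. The proof also gives a little more than the earlier one.

\begin{itemize}
\item It removes the factor $2$ from the failure probability. The last clause of \cite[Thm.~2.2]{DG} asserts that $k\geq\frac{6}{\epsilon^2}\log\frac1\delta$ suffices for $\epsilon\leq1/2$, but at $\epsilon=1/2$ the argument given there bounds the failure probability only by $2\delta$. The clause may have been intended with $\log\frac2\delta$. We show that it is true as printed.
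\item It yields the selection guarantee \cite[Thm.~2.3]{DG} for $n$ candidates, with $\log\frac n\delta$ in place of $\log\frac{2n}\delta$.
\end{itemize}

We do not revisit the lower bounds or the adaptive algorithm of \cite{DG}.

\subsection{Prior Art}

The squared stability estimate is a Gaussian trace estimator. Avron and Toledo \cite{AT} showed that $20\epsilon^{-2}\log\frac2\delta$ samples suffice for this estimator when $\epsilon$ is small, and Roosta-Khorasani and Ascher \cite{RA} lowered the constant to $8$. DiPaolo and Gu, adapting the proof of \cite[Thm.~1]{RA}, obtained $12/(3-2\epsilon)$, a constant familiar from the Johnson--Lindenstrauss lemma \cite{Ach,DaG}. The later bound of Cortinovis and Kressner \cite[Rem.~8]{CK}, close to that of Laurent and Massart \cite[Lem.~1]{LM}, has a short proof and is still quoted in recent work \cite{BGKO}. Its worst-case constant $4(1+\epsilon)$ exceeds $12/(3-2\epsilon)$ for $\epsilon<1/2$, so it does not imply the theorem.

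These proofs all follow Chernoff's method. They diagonalize the quadratic form, use rotation invariance to obtain independent chi-square variables, and compute the moment generating function. They then eliminate the eigenvalues by convexity or by a logarithmic inequality. Finally, they choose an exponential parameter for each tail, simplify the two bounds, and add them. The last step costs a factor $2$. A different line of work compares distribution functions by majorization; see Hallman \cite{Hal} and the references there. It gives extremal bounds sufficiently far into the tails, by longer arguments. Huber \cite{Hub} halves Chernoff bounds in another way, by smoothing or by assuming a monotone density.

Our technique comes from Stein's method \cite{Ste}, which Chatterjee \cite{Cha} developed as a tool for concentration. Identity \eqref{eq:stein} below is the quadratic case of a formula of Nourdin and Peccati \cite{NP}. The closest earlier work is that of Nourdin and Viens \cite[Thm.~4.1]{NV}. They derive one-sided tail bounds from an affine bound on the weight in this formula, and they apply them to a positive Gaussian quadratic functional. Viens \cite{Vie} and Eden and Viens \cite{EV} bound a single tail by inserting a solution of Stein's equation into the formula, and Saumard \cite{Sau} proves related Mills-type inequalities. Thus the identity, and the idea of using it for tails, are not ours. What we add is an explicit odd test function for which the two-sided bound follows by a cancellation. We have not seen this choice elsewhere. None of the results cited above is used in our proofs.

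\subsection{Overview}

Section~\ref{sub:alg} recalls the two algorithms. Section~\ref{sub:bounds} proves their guarantees and then explains the choice of test function. Section~\ref{sec:conclusions} concludes.

\subsubsection{Notation}

The field $\F$ is $\R$ or $\CC$. We write $\BB^*$ for the adjoint of $\BB$, and $\|\BB\|_\f$ and $\|\BB\|_2$ for its Frobenius and spectral norms. A variable with law $\mathcal N_\CC(0,\sigma^2)$ has independent real and imaginary parts with law $\mathcal N_\R(0,\sigma^2/2)$. The indicator of a condition is $\ind\{\cdot\}$. Logarithms are natural and arithmetic is exact.

\section{Algorithms}

\subsection{Estimating Stability and Selecting a Preconditioner}
\label{sub:alg}

Both algorithms are from \cite{DG}. The \emph{estimation algorithm} takes $\A\in\F^{d\times d}$, an invertible $\M\in\F^{d\times d}$, and an integer $k\geq1$. It draws a $d\times k$ matrix $\Q$ with independent $\mathcal N_\F(0,1/k)$ entries and returns
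\[
\Stab(\A,\M,k)=\|(\I-\M^{-1}\A)\Q\|_\f .
\]
This requires $k$ products with $\A$ and $k$ with $\M^{-1}$. The \emph{selection algorithm} takes candidates $\M_1,\dots,\M_n$ and returns one for which $\Stab(\A,\M_j,k)$ is smallest. The candidates may share the same $\Q$.

\subsection{Approximation Guarantees}
\label{sub:bounds}

The density $p$ of $G\sim\mathcal N_\R(0,1/k)$ satisfies $p'(x)=-kx\,p(x)$. Integration by parts therefore gives
\begin{equation}\label{eq:ibp}
\E[G f(G)]=\tfrac1k\,\E f'(G)
\end{equation}
whenever $f$ is continuous, is continuously differentiable outside a finite set, and $f$ and $f'$ grow at most polynomially. This is all we need for the following theorem, which contains both clauses of \cite[Thm.~2.2]{DG}.

\begin{theorem}\label{thm:stab}
Let $\A,\M\in\F^{d\times d}$ with $\M$ invertible, and let $0<\epsilon,\delta<1$. If $k\geq\frac{12}{\epsilon^2(3-2\epsilon)}\log\frac1\delta$, then with probability at least $1-\delta$,
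\begin{equation}\label{eq:approx}
\sqrt{1-\epsilon}\,\|\I-\M^{-1}\A\|_\f\leq\Stab(\A,\M,k)\leq\sqrt{1+\epsilon}\,\|\I-\M^{-1}\A\|_\f .
\end{equation}
For $\epsilon\leq1/2$, it is enough that $k\geq\frac6{\epsilon^2}\log\frac1\delta$.
\end{theorem}

\begin{proof}
If $\I-\M^{-1}\A$ is zero there is nothing to prove. Otherwise, scale it to a matrix $\BB$ with $\|\BB\|_\f=1$ and put $Y=\|\BB\Q\|_\f^2-1$, so that \eqref{eq:approx} reads $|Y|\leq\epsilon$. We may assume $\F=\R$. Indeed, replacing complex $\BB$ and $\Q$ by
\[
\frac1{\sqrt2}\begin{pmatrix}\operatorname{Re}\BB&-\operatorname{Im}\BB\\ \operatorname{Im}\BB&\operatorname{Re}\BB\end{pmatrix}
\qquad\text{and}\qquad
\sqrt2\begin{pmatrix}\operatorname{Re}\Q\\ \operatorname{Im}\Q\end{pmatrix}
\]
preserves $\|\BB\|_\f$ and $Y$, and the new $\Q$ has independent $\mathcal N_\R(0,1/k)$ entries.

Define
\[
w(y)=e^{k(y^2/4-|y|^3/6)},\qquad
h(y)=(1-|y|)\,w(y)\,\ind\{|y|<\epsilon\},\qquad
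\varphi(y)=\int_0^y h(s)\,ds .
\]
The function $h$ is even and nonnegative, and $w'(s)=\frac k2\,s\,h(s)$ for $0\leq s<\epsilon$. Hence, for every real $y$,
\begin{equation}\label{eq:test}
\tfrac k2\,y\,\varphi(y)\;\geq\;\tfrac k2\int_0^{|y|}s\,h(s)\,ds\;=\;w(\min\{|y|,\epsilon\})-1 .
\end{equation}

Let $\HH=\BB^*\BB$, so that $\partial Y/\partial\Q_{ij}=2(\HH\Q)_{ij}$. Applying \eqref{eq:ibp} in the variable $\Q_{ij}$ gives
\[
\E\bigl[\Q_{ij}(\HH\Q)_{ij}\,\varphi(Y)\bigr]
=\tfrac1k\,\E\bigl[\HH_{ii}\,\varphi(Y)+2(\HH\Q)_{ij}^2\,h(Y)\bigr].
\]
(The hypotheses of \eqref{eq:ibp} hold because $\varphi$ and $h$ are bounded, and $Y$, as a polynomial in $\Q_{ij}$, is either constant or equal to $\pm\epsilon$ at only finitely many points.) Sum over $i$ and over the $k$ values of $j$. Since $\sum_{i,j}\Q_{ij}(\HH\Q)_{ij}=1+Y$ and $\tr\HH=1$, we obtain
\begin{equation}\label{eq:stein}
\tfrac k2\,\E[Y\varphi(Y)]=\E\bigl[\|\HH\Q\|_\f^2\,h(Y)\bigr].
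\end{equation}

Now $\|\HH\Q\|_\f^2\leq\|\BB^*\|_\f^2\|\BB\Q\|_\f^2\leq1+|Y|$, and $(1+|Y|)(1-|Y|)\leq1$. Thus \eqref{eq:test} and \eqref{eq:stein} give
\[
\E\,w(\min\{|Y|,\epsilon\})-1\;\leq\;\E\bigl[w(Y)\,\ind\{|Y|<\epsilon\}\bigr].
\]
The contributions of the event $|Y|<\epsilon$ to the two expectations cancel. What remains is $w(\epsilon)\,\Prob(|Y|\geq\epsilon)\leq1$, that is,
\[
\Prob(|Y|\geq\epsilon)\leq e^{-k\epsilon^2(3-2\epsilon)/12}\leq\delta .
\]
The last assertion follows because $3-2\epsilon\geq2$ when $\epsilon\leq1/2$.
\end{proof}

The selection guarantee follows by the same deduction as in \cite[Thm.~2.3]{DG}. We include it for completeness.

\begin{theorem}\label{thm:pick}
Let $\A\in\F^{d\times d}$, let $\M_1,\dots,\M_n\in\F^{d\times d}$ be invertible, and let $0<\epsilon,\delta<1$. If $k\geq\frac{12}{\epsilon^2(3-2\epsilon)}\log\frac n\delta$, then with probability at least $1-\delta$ the selected candidate $\M_i$ satisfies
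\[
\|\I-\M_i^{-1}\A\|_\f\leq\sqrt{\frac{1+\epsilon}{1-\epsilon}}\;\min_{1\leq j\leq n}\|\I-\M_j^{-1}\A\|_\f .
\]
If $\epsilon\leq1/2$ and $k\geq\frac{10}{\epsilon^2}\log\frac n\delta$, the same holds with the factor $1+\epsilon$ in place of the square root.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:stab} to each candidate with failure probability $\delta/n$. With probability at least $1-\delta$, all $n$ estimates satisfy \eqref{eq:approx}. In that case, for every $j$,
\begin{align*}
\sqrt{1-\epsilon}\,\|\I-\M_i^{-1}\A\|_\f&\leq\Stab(\A,\M_i,k)\\
&\leq\Stab(\A,\M_j,k)\leq\sqrt{1+\epsilon}\,\|\I-\M_j^{-1}\A\|_\f .
\end{align*}
This proves the first claim. For the second, use the first with $\eta=3\epsilon/4$ in place of $\epsilon$. When $\epsilon\leq1/2$ we have
\[
\frac{12}{\eta^2(3-2\eta)}\leq\frac{256}{27\epsilon^2}<\frac{10}{\epsilon^2}
\qquad\text{and}\qquad
(1+\epsilon)^2(1-\eta)-(1+\eta)=\tfrac\epsilon4(2-2\epsilon-3\epsilon^2)>0 .
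\]
So $k$ is large enough, and $\sqrt{(1+\eta)/(1-\eta)}\leq1+\epsilon$.
\end{proof}

\subsubsection{Where the Test Function Comes From}

The function $w$ does not have to be guessed. On $[0,\epsilon)$, the proof uses only $w(0)=1$ and the two relations
\[
w'(s)=\tfrac k2\,s\,h(s),\qquad 0\leq(1+s)\,h(s)\leq w(s).
\]
The choice $h=(1-s)w$ satisfies the second. The first then forces
\[
\log w(\epsilon)=\frac k2\int_0^\epsilon s(1-s)\,ds=\frac{k\,\epsilon^2(3-2\epsilon)}{12},
\]
which is exactly the exponent of \cite{DG}.

The largest admissible choice is $h=w/(1+s)$. For it, $1/w$ is the integrating factor in the tail formula of Viens \cite[Thm.~4.3]{Vie}, specialized to the gamma law. One can also keep track of the stable rank $r=1/\|\BB\|_2^2\geq1$, since $r\|\HH\Q\|_\f^2\leq1+|Y|$. For any $\epsilon>0$, take
\[
w(y)=\Bigl(\frac{e^{|y|}}{1+|y|}\Bigr)^{kr/2},\qquad h(y)=\frac{w(y)}{1+|y|}\,\ind\{|y|<\epsilon\}.
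\]
Then \eqref{eq:test} holds with $kr$ in place of $k$. Multiplying \eqref{eq:stein} by $r$ and cancelling as before gives
\[
\Prob(|Y|\geq\epsilon)\leq\bigl((1+\epsilon)e^{-\epsilon}\bigr)^{kr/2}.
\]
For complex matrices $r$ may be replaced by $2r$, because passing to the real form doubles the stable rank. The right side is the usual Chernoff bound for the upper tail alone, and here it bounds both tails together.

\section{Conclusions}
\label{sec:conclusions}

The guarantee behind randomized preconditioner selection follows from the pointwise inequality \eqref{eq:test} and the integration by parts \eqref{eq:stein}. The matrix enters only through its normalization and the submultiplicativity of the Frobenius norm. The two tails are never separated, which is why the factor $2$ disappears. The argument does depend on the Gaussian identity \eqref{eq:ibp}, and it would be interesting to find an equally short proof for sketches with random sign entries.

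\end{document}
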